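\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bla}{\boldsymbol\lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\title{Thresholds of non-elementary absorbing sets\\ can be uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under saturated Min-Sum decoding, an elementary absorbing set cannot trap the decoder when all its channel log-likelihood ratios exceed a threshold. This threshold is rational, computable, and attained by an equilibrium. We show that none of these properties extends to non-elementary sets. We keep the rest of the model: variable degree three, parallel decoding, saturated correct messages from outside the set, and arbitrary initial messages inside. A set of eleven nodes, with a single non-elementary check, has a limit cycle above all its bad equilibria. With real-valued messages, there is a set whose threshold is an uncomputable number, and it is undecidable whether a given saturation level deactivates a given set. With quantized messages, and the number of levels part of the input, the same question is PSPACE-complete. Apart from the first example, our sets are very large and have thresholds close to $-1$.
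\end{abstract}

\section{Introduction}

The error floors of Low Density Parity Check (LDPC) codes are attributed to subgraphs on which the iterative decoder gets stuck, known as \emph{trapping sets} \cite{Rich} or \emph{absorbing sets} (ASs) \cite{Dol}. The messages inside such a subgraph were described by a linear system in \cite{Schl}. Our starting point is the saturated version of that system, due to Tomasoni, Bellini and Ferrari \cite{TBF}.

In \cite{TBF} an AS is rated by a \emph{threshold} $\tau$, the largest value of the minimum channel Log Likelihood Ratio (LLR) that allows a bad equilibrium of the Min-Sum (MS) decoder. Above $\tau$ there are no bad limit cycles or aperiodic trajectories either (Theorems V.1 and VI.1 there). The threshold is found by a finite search, and it is rational (Section VIII and Theorem IX.2 there). A designer can thus compute which saturation level of the channel LLRs, if any, deactivates the AS. These results are proved for \emph{elementary} ASs, in which each check node has at most two neighbors.

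Later work treats fixed-point messages \cite{TBF17}, faster algorithms and scaled MS decoding \cite{ITW,Scaled}, and generalized LDPC codes \cite{GLDPC}. The bounds of \cite{Hat} apply to any subgraph under quantized decoding, but their exact evaluation enumerates exponentially many inputs. To our knowledge, it has not been determined whether the theory of \cite{TBF} extends to all ASs. Hardness results such as \cite{McG} concern the search for harmful sets in a code, rather than the dynamics of a given set.

Outside coding theory, the closest result is that global convergence of saturated linear systems is undecidable \cite{BBKT}. Its proof builds on \cite{Hoop,SS} and chooses the rational weights of a directed network at will. An AS leaves no such freedom. All weights are one, and every edge carries messages in both directions. Moreover, the threshold is a supremum over the channel LLRs, so an adversary may shift every node and cut any connection.

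In this paper we prove that the restriction to elementary ASs cannot be removed, in the model of \cite{TBF} with variable degree three and parallel decoding. Equilibria already give the wrong threshold for an $(11,7)$ AS. For real-valued messages, every threshold is \emph{upper semicomputable}, i.e., the limit of a computable nonincreasing sequence of rationals. Our main result is a converse: \emph{every upper semicomputable number in $(0,1)$ is the image of a threshold under a rational M\"obius map}. Near these thresholds all bad trajectories are aperiodic. Deactivation is undecidable for real-valued messages, and PSPACE-complete for quantized messages with a variable number of levels. These are worst-case statements about the model, and they do not estimate error probabilities.

Section \ref{s:model} gives the model, and Section \ref{s:cycle} the small example. Section \ref{s:circ} embeds an imprecise analog circuit in an AS. Section \ref{s:exact} makes such circuits compute exactly, and Section \ref{s:mach} supplies their program. Section \ref{s:main} proves the main result. Section \ref{s:add} deals with deactivation, and Section \ref{s:concl} lists open questions.

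\section{System model and definitions}\label{s:model}

Let $\mathcal D$ be a set of $a$ variable nodes (VNs) of degree three. The \emph{degree} of a check node (CN) is its number of neighbors in $\mathcal D$. The set is an $(a,b)$ AS if $b$ CNs have odd degree and every VN has at least two CNs of even degree.

As in \cite{TBF}, the all-zero codeword is sent, the channel LLRs are $\bla\in[-1,1]^a$, the VN messages $x$ are saturated to $[-1,1]$, and the VNs outside $\mathcal D$ send $+1$. The initial messages inside $\mathcal D$ are arbitrary, and all nodes are updated in parallel.

We use the variables $y=(1-x)/2$ and $\mu=(1+\lambda)/2$, so that correct decoding means $\mathbf y\to\mathbf 0$. Let $\sigma$ denote clipping to $[0,1]$, and let $z^+=\max(z,0)$. If a VN $v$ receives $y_1,y_2$ on two edges at time $t$, at time $t+1$ it sends
\begin{equation}
\sigma(y_1+y_2-\mu_v)
\end{equation}
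on the third. CNs act without delay, and those of degree one output $0$. The MS rule gives the output of any other CN from the inputs on its remaining edges:
\begin{itemize}
\item[(C1)] the distance of the output from $1/2$ is the least distance of these inputs from $1/2$, and the output lies on the upper side iff an odd number of them do;
\item[(C2)] in particular, the output is at most the largest of these inputs, and inputs equal to $0$ have no effect.
\end{itemize}

\begin{Definition}
A trajectory is \emph{bad} if it does not converge to $\mathbf y=\mathbf 0$. The \emph{threshold} $\tau$ of an AS is the supremum of $\min(\bla)$ over all $\bla$ that admit a bad trajectory.
\end{Definition}
For elementary ASs this is the threshold of \cite{TBF}, by Theorem VI.1 there. The following property holds for all ASs.

\begin{Theorem}\label{t:usc}
Every threshold is upper semicomputable.
\end{Theorem}
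\begin{IEEEproof}
Fix a rational $l\in(0,1]$. Let $S_k$ be the set of pairs $(\mathbf y^{(0)},\bmu)$ with $\min(\bmu)\ge l$ and $\max(\mathbf y^{(k)})\ge l/2$. A state with all entries below $l/2$ is mapped to $\mathbf 0$. Hence the compact sets $S_k$ decrease, and their intersection describes the bad trajectories with $\min(\bmu)\ge l$. There are none iff some $S_k$ is empty. Emptiness of $S_k$ is decidable, since it is a finite union of rational polytopes. We can thus enumerate the values $l$ with no bad trajectory. Their running minimum, started at $1$, tends to $(1+\tau)/2$.
\end{IEEEproof}

\section{Limit cycles}\label{s:cycle}

Take four VNs $v_0,\dots,v_3$ and seven more VNs, called \emph{links}, each having one CN of degree one. Four links join each of $v_0,v_1$ to each of $v_2,v_3$, through CNs of degree two. A CN $c$ of degree four is adjacent to $v_0$ and to the other three links. These lead to $v_1,v_2,v_3$, again through CNs of degree two. The result is an $(11,7)$ AS of girth eight.

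\begin{Theorem}\label{t:small}
This AS has $\tau=-1/3$, attained by a limit cycle of period two. The supremum $\tau_{eq}$ of $\min(\bla)$ over its bad equilibria is strictly smaller.
\end{Theorem}
\begin{IEEEproof}
We ignore messages sent to CNs of degree one. Let $m=\min(\bmu)>0$, and let $Y$ be the limit superior of the largest message sent by the $v_i$. By (C2), the same quantity for the links is at most $(Y-m)^+$. Thus $Y\le(2Y-3m)^+$, and a bad trajectory has $1\ge Y\ge 3m$. This gives $\tau\le-1/3$.

Now let $\bmu=\frac13\one$. Suppose that the $v_i$ send $1$ and the links send $0$. At the next iteration the links send $2/3$ and the $v_i$ send $0$. By (C1), $c$ then outputs $2/3$ to $v_0$ and $1/3$ to its links. One more iteration restores the first state.

Suppose that a bad equilibrium has $m=1/3$, so that $Y=1$. Write $i\to j$ or $i\to c$ if $v_i$ sends $1$ in the direction of $v_j$ or $c$. Such a message needs two inputs equal to $2/3$. Hence a $1$ enters the links that provide them, and $\mu=1/3$ at those links and at $v_i$.

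If $i\ne0$, a message $i\to j$ uses an input from $c$, which requires $0\to c$. Every other message equal to $1$ needs a message of this kind. So $0\to c$ holds in any case. It requires $2\to0$ and $3\to0$, hence $1\to2$ and $1\to3$, hence $3\to1$ and $2\to1$. Moreover $\mu=1/3$ at $v_1$ and at its three links. But then $1\to c$, and $c$ receives $2/3$ from that link. By (C1) its output towards $v_2$ is at most $2/3$, which contradicts $2\to0$.

Finally, the bad equilibria with $m\ge1/4$ have $Y\ge3/4$, so they form a compact set. Therefore $\tau_{eq}<-1/3$.
\end{IEEEproof}

The channel saturation level $1/3$ is smaller than $|\tau_{eq}|$, as the design rule of \cite{TBF} requires. Yet it does not deactivate this AS.

\section{Circuits inside absorbing sets}\label{s:circ}

In the example, a CN passes signals that arrive in turn, and attenuates those that arrive together. We use this effect to build an oscillator that powers a circuit. The oscillator keeps running only while the circuit passes a list of tests, and these tests expose any large change of the relevant channel LLRs.

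\subsection{Perturbed circuits}

\begin{Definition}
A \emph{circuit} is a finite directed multigraph without loops, made of \emph{gates} and \emph{lines}. A gate $j$ is either an \emph{adder}, with a real bias $b_j\le1$, or an \emph{inverter}, with $b_j=1$ and a single incoming line that comes from an adder. One adder is the \emph{guard}.

A \emph{$\kappa$-perturbation} gives each line $w$ two numbers $o_w,h_w$ with $|o_w|,|h_w-1|\le\kappa$. A \emph{run} is a sequence of values $\xi_w(n)\in[0,h_w]$ such that, for $w$ leaving $j$,
\begin{align}
\xi_w(n+1)&=\min\{h_w,(A_j(n)+o_w)^+\},\label{e:run}\\
A_j(n)&=b_j\pm\textstyle\sum_{w'\text{ into }j}\xi_{w'}(n).\nonumber
\end{align}
The sign is $+$ for adders and $-$ for inverters. The run is \emph{safe} if the guard always has $A_j(n)\ge1/2$, and \emph{strongly safe} if it always has $A_j(n)\ge3/2$. The \emph{swing} of a line $w$ leaving an adder $j$ is $h_w-(b_j+o_w)^+$.
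\end{Definition}

In this Section, the constants in $O(\cdot)$ depend only on the circuit.

\begin{Theorem}\label{t:sim}
Fix a circuit. Let $\eps>0$ be a sufficiently small rational, $m=\eps^3$ and $I=[m(1-\eps^2),m(1+\eps^2)]$. There are an AS and functions $o_w(\bmu),h_w(\bmu)$ with the following properties.
\begin{itemize}
\item[(a)] If $\min(\bmu)\ge\min I$ and a bad trajectory exists, these functions give an $O(\eps)$-perturbation. Suitable samples of the trajectory, multiplied by a constant, form a safe run.
\item[(b)] If $\bmu=\theta\one$ with $\theta\in I$, they also give an $O(\eps)$-perturbation. If it has a strongly safe run, a bad trajectory exists.
\item[(c)] In both cases, consider a line leaving an adder of bias $b$, with $b<0$ or $0<b<1$. Its swing is given by an affine function of $\bmu$ with rational coefficients. This function is nonincreasing in every entry if $b<0$, and nondecreasing otherwise. It equals $\min(1,1-b)+O(\eps^3)$ at $m\one$, and its slope along $\theta\one$ has modulus at least $1/m$.
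\end{itemize}
\end{Theorem}

\subsection{Construction}

We use an odd integer $P$ and a small number $\eta$, both fixed below. Every edge of a VN that we do not mention goes to a CN of degree one.

A \emph{chain} is a path of VNs joined by CNs of degree two. Its \emph{loss} is the sum of its $\mu_v$. A \emph{wire of height} $h\in(0,\eta]$ is a chain of $(1-h)/m+O(1)$ VNs. It starts at a CN, called a \emph{port}, and is joined at the other end to a VN through a CN of degree two. It hands a \emph{delivery} to this VN and an \emph{echo} to the port. The $O(1)$ term is used to adjust the timing.

A \emph{comb} is a chain in which every $P$-th VN, including the first and the last, is a \emph{tooth} that receives one wire. Its \emph{value} is the message that the last tooth sends onwards. The \emph{lag} of a wire between two combs is the number of iterations from the last tooth of one to the last tooth of the other.

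\emph{Combs.} There are combs $R_1,R_2$, a \emph{tester} comb, and combs $K_j,G_j$ for each gate $j$. The last tooth of each is adjacent to a port of its own, with one exception. For an inverter $j$, the combs $K_j$ and $G_j$ share a port, and each reaches it through one extra VN.

\emph{Bundles.} The following groups of parallel wires are called \emph{bundles}. All their lags are multiples of $P$.
\begin{itemize}
\item From each $R_i$ to each $K_j$, wires of total height $3/4$.
\item From $K_j$ to $G_j$, for each adder $j$, wires of total height $1-\eta+\eta b_j$.
\item From $G_i$ to $G_j$, one wire of height $\eta$ for each line from $i$ to $j$. All these \emph{line wires} have the same lag $M$.
\end{itemize}
The first two kinds are \emph{supply wires}. In a comb that receives them, they occupy the first and the last tooth, among others. If there are $J$ bundles, set $P=5(2J+1)$. The residues $0,5,\dots,5J$ modulo $P$ are the \emph{slots}. Slot $0$ is used for computing, and each other slot belongs to one bundle.

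\emph{Oscillator.} Two VNs $v_0,v_1$ are joined by three chains of $\ell-1$ VNs each, where
\[
\ell=(1/2+\eta-\eps)/m+O(1),\qquad 2P\mid\ell .
\]
The middle VN of each chain receives a \emph{feedback} wire of height $\eta$ from the tester. Its lag, measured up to that VN, is a multiple of $P$. Number the VNs along the first chain, with $v_0$ as number $0$. For $0\le k<P$ and $2k+1\ne P$, the CN between VNs $k$ and $k+1$ is a port, called \emph{tap} $k$. Lags of wires that leave a tap are measured from $v_0$.

\emph{Clock wires.} A clock wire for slot $s$ leaves tap $0$ with lag $\equiv s\pmod P$. For slot $0$, clock wires of total height $1$ go to each $R_i$. For the slot of a bundle of total height $H$, clock wires of total height $1$ go to its source comb, and clock wires of total height $1-H$ go to its target comb.

\emph{Test wires.} The tester receives $1/\eta$ wires of height $\eta$. A test wire for slot $s$ has lag $\equiv-s\pmod P$. For the slot of each bundle, one comes from the port of the target. For slot $0$, one comes from each tap $k\ge1$, and one from the ports of $R_1$, $R_2$ and the guard's comb $G_j$. All the others come from tap $0$, for slot $0$, and two of these have lags that differ by exactly $P$.

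We take $1/\eta$ to be a multiple of $4$, so large that at least $3/4$ of the test wires come from tap $0$, and that $\eta(1+|b_j|+\text{in-degree of }j)\le1/100$ for every $j$.

Finally, to each port of odd degree we attach a chain of at least $2/m$ VNs that ends on a new cycle. Now all CNs have even degree or degree one, and no VN has two CNs of degree one. Hence the graph is an AS.

\subsection{Preliminary properties}

Assume from now on that $\min(\bmu)\ge\min I$. All statements refer to sufficiently large times. The chains added last have loss above $1$. They return $0$ and their cycles decay to $0$, so we ignore them.

A wire maps $y$ to $(y-\text{loss})^+$ in each direction, and its loss is at least $1-h-O(\eps^2)$. Thus deliveries and echoes are at most $h+O(\eps^2)\le2\eta$, and they vanish unless the input exceeds $7/8$. We call a port \emph{lit} when it outputs more than $7/8$ to a wire. By (C2), echoes alone never light a port.

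Consider a comb of loss $\Lambda$, with deliveries $a_w$. Let $\Lambda_w$ be the loss from the tooth of $w$ to the end. Messages that travel backwards do not affect the value $V$. Unrolling the recursion along the comb gives, for every $w$,
\begin{equation}\label{e:comb}
\min\Big(1,\sum_{w'}a_{w'}\Big)-\Lambda\le V\le\sum_{w'\ne w}a_{w'}+(a_w-\Lambda_w)^+ .
\end{equation}
Suppose that the first and the last delivery both exceed $\Lambda$. Then no clipping at $0$ occurs, and any clipping at $1$ is repeated at the last tooth. In that case
\begin{equation}\label{e:exact}
V=\min\Big(1,\sum_w a_w-\Lambda\Big).
\end{equation}

\begin{Theorem}\label{t:osc}
Along a bad trajectory, after a shift of the time origin, $v_0$ and $v_1$ send at most $4\eta$ at all times $\not\equiv0\pmod P$. Moreover, every test wire receives $1-O(\eps)$ from its port in its slot.
\end{Theorem}
\begin{IEEEproof}
For $r$ modulo $2\ell$, \emph{thread} $r$ consists of the messages sent by $v_0$ at times $\equiv r$ and by $v_1$ at times $\equiv r+\ell$. Consider one crossing of the oscillator by a thread. Let $1-e_i$ be sent on chain $i$, let $\eta+\eps-d_i$ be the feedback delivery that it meets, and let $1/2-f_i$ arrive. Here $e_i,d_i\ge0$.

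The chain has loss at least $1/2+\eta-2\eps$, and each half has loss above $1/5$. Both bounds still hold if the first $P$ VNs are left out. By (C2), a tap can only raise a passing message to $2\eta$. Denoting by $e'_i$ the values at the next crossing, we obtain
\begin{equation}\label{e:thread}
f_i\ge\min(e_i+d_i-3\eps,\tfrac12-2\eta),\qquad e_i'\ge f_j+f_k
\end{equation}
for $\{i,j,k\}=\{1,2,3\}$.

Suppose that some $e_i+d_i\ge20\eps$. One crossing later two of the $e_i$ are at least $14\eps$, and after another crossing all three are at least $8\eps$. Their minimum obeys $e'\ge\min(2e-6\eps,1-4\eta)$, so it reaches $1-4\eta$ and never falls below it again. We call such a thread \emph{dead}.

In a \emph{live} thread, $e_i+d_i<20\eps$ at every crossing. The tester has then provided the value $1-O(\eps)$. By \eqref{e:comb}, each test wire has received $1-O(\eps)$ at the corresponding time.

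A message that travels towards $v_0$ is at most $1/2+O(\eps)$ at the taps. Hence only a live thread leaving $v_0$ can light a tap. Suppose that all threads are dead. Then the clock wires deliver nothing, the $R_i$ and $K_j$ have value $0$, and the $G_j$ have value at most $1/50$. So no port is lit. All deliveries vanish, then all echoes, and then all messages. Since the trajectory is bad, the set $A$ of live threads is not empty.

The two special test wires show that the finite set $A$ is invariant under two translations that differ by $P$. Thus $A$ is a union of classes modulo $P$. Suppose that it contains two classes $r\ne r'$. Since $P$ is odd, there is a tap $k$ with $2k+1\equiv r'-r\pmod P$. For $t\equiv r$, its test requires an output $1-O(\eps)$ at time $t+k$. At that time the tap also receives the message that $v_0$ uses at time $t+2k+1$. This message belongs to a live thread, so it equals $1/2+O(\eps)$ by \eqref{e:thread}. This contradicts (C1). Hence $A$ is a single class, which we move to $0$.
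\end{IEEEproof}

The \emph{reading times} of tap $k$ are those $\equiv k\pmod P$. The reading times of a shared port are those $\equiv1\pmod5$, and for any other port they are those $\equiv0\pmod 5$.

\begin{Theorem}\label{t:time}
Suppose that $v_0$ and $v_1$ send at most $4\eta$ at all times $\not\equiv0\pmod P$.
\begin{itemize}
\item[(i)] In the slot of a bundle, its target receives nothing from other bundles. A comb that shares its port with the source or the target has value $0$.
\item[(ii)] No port receives a nonzero echo at a reading time.
\end{itemize}
\end{Theorem}
\begin{IEEEproof}
Clock wires deliver only in their slots. A single $R_i$ gives $K_j$ at most $3/4+O(\eps)$, and the line wires give $G_j$ at most $1/50$. Outside slot $0$ the tester gets at most $1/4+O(\eps)$. None of these amounts lights a port. Hence combs light their ports only in slots. In the slot of a bundle, the only ports of combs that can be lit are those of the source, of the target, and of $G_j$ if the target is $K_j$. This proves (i).

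The message that a tooth sends back into its wire at time $t$ is bounded by a sum. Its terms are deliveries used at times $\equiv t\pmod P$, and one message from the side of the port. The latter is at most $2\eta$, except in an inverter, where the value of the other comb comes back three iterations later. So a tooth sends back more than $7/8$ only for $t\equiv0\pmod5$, or for $t\equiv3\pmod5$ in an inverter. The teeth of the tester and the middle VNs of the oscillator do so only for $t\equiv0\pmod P$.

A wire with $d-1$ VNs returns the echo at time $t+d-1$. There are three cases.
\begin{itemize}
\item At a shared port, $d\equiv-1\pmod 5$ and the wire does not end in an inverter. Echoes arrive at times $\equiv3\pmod5$.
\item At a tap $k\ge1$, $d\equiv-k\pmod P$. Echoes arrive at times $\equiv-k-1\not\equiv k\pmod P$.
\item At any other port, $d\equiv0\pmod5$. Echoes arrive at times $\equiv4$ or $2\pmod5$.
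\end{itemize}
None of these is a reading time.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t:sim}}

\begin{IEEEproof}[Part (a)]
Theorems \ref{t:osc} and \ref{t:time} apply. In the slot of a bundle, the target passes $1-O(\eps)$ to its port, while the wires that can deliver to it have total height $1$. Apply the upper bound in \eqref{e:comb} to a wire $w$ of the bundle, of height $h$. It shows that the loss $D_w$ of this wire is $1-h+O(\eps)$, and that the loss from its tooth to the port is $O(\eps)$. As $\bmu$ is constant in time, these estimates also hold in slot $0$.

In slot $0$ both $R_i$ have value $1-O(\eps)$, by their tests. No echo disturbs their ports, so $K_j$ receives $3/2+O(\eps)$. By \eqref{e:exact}, its value is \emph{exactly} $1$. Let $\eta\xi_w(n)$ be the delivery of the line wire $w$ that contributes to the value of its target at time $t_0+nM$, where $t_0$ is a large multiple of $P$.

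For an adder $j$, the supply wires deliver the constant $S_j=\sum(1-D_{w'})=1-\eta+\eta b_j+O(\eps)$. Let $\Lambda_j$ be the loss of $G_j$. By \eqref{e:exact} we obtain \eqref{e:run}, with
\begin{equation}\label{e:pert}
\eta h_w=1-D_w,\qquad \eta(b_j+o_w)=S_j-\Lambda_j-D_w .
\end{equation}

The port of an inverter with input $\xi$ receives $1-\mu'$ and $(\eta\xi-\Lambda')^+$. Here $\mu'$ belongs to the extra VN after $K_j$, and $\Lambda'$ is the loss from the tooth of the input to the port. Both are $O(\eps)$. By (C1) the port outputs $\min(1-\mu',1+\Lambda'-\eta\xi)$. This gives \eqref{e:run} with $\eta h_w=1-\mu'-D_w$ and $\eta(1+o_w)=1+\Lambda'-D_w$.

These formulas define the functions $o_w,h_w$, and they give an $O(\eps)$-perturbation. The test of the guard yields $A_j(n)\ge1-O(\eps)$, so the run is safe.
\end{IEEEproof}

\begin{IEEEproof}[Part (b)]
Now every wire has loss $1-h+O(\eps^2)$ and every comb has loss $O(m)$, so the same formulas give an $O(\eps)$-perturbation. Start from the zero state and temporarily force two kinds of messages. The VNs $v_0,v_1$ send $1$ at times $\equiv0\pmod P$. The line wires deliver $\eta\xi_w(0)$ in slot $0$, where $\xi$ is the strongly safe run. The other threads stay dead by \eqref{e:thread}, and the proof of Theorem \ref{t:time} applies.

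Nonzero messages that reach tap $k$ on their way to $v_0$ come from live threads, from the feedback, or from echoes at later taps. All of them arrive at times $\equiv-k-1\pmod P$. Hence at a reading time the only nonzero input of the tap is the pulse from $v_0$, and it is forwarded unchanged. The pulse from $v_1$ is close to $1/2$ at the taps, so by (C1) echoes do not alter it either.

After a transient, \eqref{e:comb} and Theorem \ref{t:time} show that the source and the target of each bundle output $1-O(\eps^2)$ in its slot. In slot $0$ so do $R_1$, $R_2$ and, by strong safety, the guard. Thus the tester has value $1-O(\eps^2)$, and each pulse crosses the oscillator with final value $1/2+\eps-O(\eps^2)$. Two such inputs saturate $v_0$ or $v_1$. Forcing these nodes is therefore redundant, and we stop it.

We also stop forcing the deliveries that contribute to values at times $t_0+M$ or later. From then on, $M/P$ interleaved copies of the circuit follow the run $\xi$. By induction on time the guard stays saturated and the oscillator keeps running. The state after the last forced message starts a bad trajectory.
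\end{IEEEproof}

\begin{IEEEproof}[Part (c)]
By \eqref{e:pert}, the swing is $(1-D_w)/\eta$ if $b<0$, and $(1-S_j+\Lambda_j)/\eta$ if $0<b<1$. The claims follow from the lengths of the wires.
\end{IEEEproof}

\section{Exact arithmetic in perturbed circuits}\label{s:exact}

The adversary still controls the small offsets $o_w$, which would corrupt data stored in the digits of a message. We cancel them by storing a number as the difference of two samples of the same line. In circuit design this idea is known as correlated double sampling \cite{Enz}.

\begin{Definition}
A \emph{linear machine} has finitely many states, registers $\mathbf z\in\mathbb R^d$, and two real constants $u>0$ and $\Delta$. In each state it reads whether a specified register exceeds $u/2$. The state and this bit select a \emph{transition} $e$. The transition either halts, or sets the next state and replaces $\mathbf z$ by $\mathbf M_e(\mathbf z,u,\Delta)^T$, with $\mathbf M_e$ an integer matrix.

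A \emph{computation} is an infinite sequence of non-halting steps, from any initial configuration. It is \emph{tame} if always $|z_i|\le2u$, and each register read is at distance at least $u/4$ from $u/2$.
\end{Definition}

\begin{Theorem}\label{t:exact}
Fix a linear machine and $\rho\in(0,1)$. There are $\gamma\in(0,1)$, $\kappa>0$, and a circuit with three lines that leave adders of biases $-1$, $\gamma$ and $1-\rho\gamma$, such that the following holds. In any $\kappa$-perturbation let $s_0,s_1,s_2$ be the swings of these lines, and put $u=s_0-s_1$ and $\Delta=s_2$. Then $u>0$, and:
\begin{itemize}
\item[(a)] every safe run yields a bounded computation, whose registers are differences of line values;
\item[(b)] if a tame computation exists, so does a strongly safe run.
\end{itemize}
\end{Theorem}
\begin{IEEEproof}
We choose $\gamma$ small in terms of the matrices $\mathbf M_e$, then the circuit, and $\kappa$ last. Note that $u=\gamma+O(\kappa)$ and $\Delta=\rho\gamma+O(\kappa)$.

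\emph{Blocks.} A layer of inverters and copies $\sigma(\xi)$, followed by an adder, computes any nonconstant map $\sigma(b+\sum W_i\xi_i)$ with integer $W_i$. Chains of copies provide delays. We use them to align all signals, and we omit the fixed latencies from the notation. A perturbed block without feedback errs by $O(\kappa)$.

Two kinds of operation are exact. First, a gate whose argument lies in $[0.1,0.9]$ is affine, with its integer coefficients and a fixed offset on each outgoing line. Second, if $\xi\notin(1/4,3/4)$, the gate $\sigma(3\xi-1)$ outputs exactly $0$ or $h_w$. We call this a \emph{restored bit}. Its copies and inverses also take only two values. Any Boolean function of restored bits can be computed as a restored bit.

\emph{Representation.} A ring of four gates $\sigma(3\xi-1)$ circulates one true bit. It marks every fourth time as a \emph{tick}. At a tick $n$, the state of the machine is given by one bit per state. Register $i$ is given by a signal $a_i$ near $1/3$, as
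\begin{equation}\label{e:diff}
z_i=a_i(n)-a_i(n-1).
\end{equation}

The constants have the same format. Each of the three special adders receives three lines directly from a restored bit. The first and the third are driven by the tick bit, and the second by its complement. Their outputs $\zeta_0,\zeta_1,\zeta_2$ go directly to the adders $\sigma(\zeta_0+\zeta_1-2/3)$ and $\sigma(\zeta_2-2/3)$. For these two signals the difference \eqref{e:diff} is exactly $u$ and $\Delta$, respectively. The bit read by the machine is obtained by restoring $\sigma(1/2+K(z_i-u/2))$, with an even integer $K\ge4/\gamma$.

\emph{Guard.} At all times we test that the ring holds four nearly Boolean values, exactly one of them true. At ticks we test the same for the state bits. We also test at ticks that the bit read is nearly Boolean, that the transition does not halt, and that all $a_i(n)$ and $a_i(n-1)$ are near $1/3$.

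Each test is a block without feedback, with nominal output $1$ (pass) on a given set and $0$ (fail) outside a larger one. The test for a nearly Boolean value is
\[
1-\sigma\big(\sigma(10\xi-1)+\sigma(9-10\xi)-1\big).
\]
It passes outside $(0.1,0.9)$ and fails on $[0.2,0.8]$. The range test passes within $3\gamma$ of $1/3$ and fails beyond $4\gamma$. The other tests are Boolean. The guard has argument $2-3\sum(1-\text{test})$. Thus no test fails in a safe run, and a run in which all tests pass is strongly safe.

\emph{Samplers.} For a signal $a$, a restored bit $g$ and $k\in\{1,2\}$, put
\begin{gather*}
X=\sigma(a+2g-2),\qquad Y=\sigma(X+1/3),\\
Z(t)=\sigma\big(1/3+Y(t)-Y(t-k)\big),
\end{gather*}
where a single line joins $X$ directly to $Y$. When $g$ is false, $X$ is exactly $0$. When $g$ is true and $a$ is near $1/3$, $X$ equals $a$ plus a constant. In both cases the later gates are in their affine range. Hence there is one constant $o=O(\kappa)$ such that
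\[
Z(t)=\tfrac13+o+\begin{cases}a(t)-a(t-k),& g(t),g(t-k)\text{ true},\\ 0,& g(t),g(t-k)\text{ false}.\end{cases}
\]

\emph{Update.} For each transition $e$, feed the signals of $\mathbf z,u,\Delta$ to samplers with $k=1$. Their bit is true only at the times $n-1$ and $n$, for the ticks $n$ at which $e$ is selected. Let $\mathbf Z_e$ be their outputs, and form
\[
\mathbf a'=\sigma\Big(\tfrac13\one+\sum_e\mathbf M_e\big(\mathbf Z_e-\tfrac13\one\big)\Big).
\]
For small $\gamma$ these gates are affine at times $n$ and $n-2$. So $\mathbf a'(n)-\mathbf a'(n-2)$ is exactly the new register vector $\mathbf z'$.

Feed $\mathbf a'$ to samplers with $k=2$, whose bit is true at $n,n-2$ and false at $n-1,n-3$. Output $i$ is $1/3+o_i+z_i'$ at time $n$ and $1/3+o_i$ at time $n-1$. This is again the format \eqref{e:diff}, and the offsets have not accumulated. We feed back these outputs and the new state bits, with a total latency $T$ divisible by four.

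In a safe run, after a transient, the configurations at ticks $n,n+T,\dots$ form a computation with $|z_i|\le8\gamma$. This proves (a). For (b), load the ring, and impose the initial configuration of the tame computation at every tick until all blocks are filled. Then release it. Each of the $T/4$ interleaved copies follows that computation, and all tests pass.
\end{IEEEproof}

\section{A machine that compares real numbers}\label{s:mach}

The machine must work from every initial configuration. Following an idea of Hooper \cite{Hoop} (see also \cite{Jean}), we let it restart its program recursively between any two steps. Stacks are stored in real numbers, as in \cite{SS}. Since we cannot divide, the base is a quadratic unit.

\begin{Theorem}\label{t:mach}
From a program for a nonincreasing sequence of rationals $r_n\to\rho\in(0,1)$, one can construct a linear machine such that:
\begin{itemize}
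\item[(a)] if $\Delta/u>\rho$, it has no bounded computation;
\item[(b)] if $\Delta/u=\rho$, it has a tame computation;
\item[(c)] in every computation the registers take infinitely many values.
\end{itemize}
\end{Theorem}
\begin{IEEEproof}
\emph{Stacks.} A binary stack is a pair of registers $(p,q)$. A further register $g$ never changes, and the states that need no input read $g$. Pushing the bit $s$ means
\begin{equation}\label{e:push}
(p,q)\leftarrow(q+su,\;10q-p+sg).
\end{equation}
The top bit is $1$ iff $p>u/2$. After a push the machine reads the top bit, and halts unless it is $s$. Popping reads the top bit $s$ and applies the inverse of \eqref{e:push}, which has integer coefficients.

Define the content of any pair as the infinite sequence of bits that repeated pops would return. In every computation, pushes and pops act on the contents in the usual way. Larger alphabets are coded by blocks, and an invalid block causes a halt. A counter is a stack, whose value is the number of \emph{tokens} (ones) above the topmost \emph{marker} (zero).

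\emph{Program.} Counter programs can evaluate every computable function \cite{Min}. Let $\Pi$ be a counter program that also has a register $\omega$ and pops \emph{guesses} from a separate stack. In round $n=1,2,\dots$ it guesses a bit $\chi_n$, adds $\Delta-\chi_nu$ to $\omega$, and halts if
\begin{equation}\label{e:halt}
\chi_1+\dots+\chi_n>nr_n+1 .
\end{equation}

The machine has two token stacks $T_0,T_1$, a history stack and a control stack. It executes the following procedure $\mathrm{Run}(i)$. The index $i\in\{0,1\}$ is flipped at each call and at each return.
\begin{enumerate}
\item Save the return point and the state of $\Pi$ on the control stack. Push a marker on $T_{1-i}$ and on every counter. Put $\Pi$ in its initial state.
\item While $T_i$ has a token on top: call $\mathrm{Run}(1-i)$; pop $T_i$; push a token on $T_{1-i}$; execute one step of $\Pi$ and record it on the history stack.
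\item While $T_{1-i}$ has a token on top: pop it; call $\mathrm{Run}(1-i)$; push a token on $T_i$; pop one recorded step and undo its effect on $\Pi$ and $\omega$.
\item Pop the markers, restore the state of $\Pi$, and return.
\end{enumerate}

The \emph{budget} of a call is the number, possibly infinite, of tokens on top of $T_i$. A call of finite budget $n$ makes only calls of smaller budget. By induction, unless the machine halts, it returns with $\omega$ and all stacks restored, except for the guesses. Hence a call of budget at least $n$ performs $n$ steps of a true execution of $\Pi$.

\emph{Budgets are unbounded.} Suppose that all calls made in a computation have budgets below a finite bound. Then they all return. Consider an instance of $\mathrm{Run}$ that was not created by such a call, but is inherited from the initial configuration. It leaves line 2, because the budgets of its calls increase there. It leaves line 3, because infinitely many tokens would give a call of infinite budget. So it returns, and the computation resumes infinitely many inherited instances, one after the other.

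An instance resumed with at least $j$ tokens on top of $T_{1-i}$ returns with at least $j+1$ tokens on top of $T_i$. This is true whether it resumes in line 2 or in line 3. The next instance is therefore resumed with at least $j+1$ tokens. For $j\ge1$ the instance also makes a call of budget at least $j-1$ in line 3. This contradicts the bound.

Every computation thus contains arbitrarily long executions of $\Pi$. During them a token stack takes infinitely many contents, which proves (c). There are finitely many guesses for $n$ rounds, so long executions complete round $n$. Since \eqref{e:halt} did not occur, $\omega$ has then grown by at least $n(\Delta-r_nu)-u$. This is unbounded if $\Delta/u>\rho$, which proves (a).

\emph{A tame computation.} Let $\beta=5-\sqrt{24}$, so that $\beta^2=10\beta-1$, and set $g=\beta u$. Represent the content $s_0s_1\dots$ by $p=u\sum_ks_k\beta^k$ and $q=\beta p$. The map \eqref{e:push} preserves this form and prepends $s$. Moreover $p/u\in[0,0.12]\cup[1,1.12]$, so every reading is correct and has the required margin.

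Start $\mathrm{Run}(0)$ with infinitely many tokens on $T_0$ and with $\omega=0$. Load the guess stack so that each guess equals $\lfloor(\omega+\Delta)/u\rfloor$ when it is used. Then $\omega$ stays in $[0,u)$. Each execution of $\Pi$ therefore satisfies $\chi_1+\dots+\chi_n<n\rho+1$, and it never halts. This proves (b).
\end{IEEEproof}

\section{Uncomputable thresholds}\label{s:main}

We can now prove the converse of Theorem \ref{t:usc}.

\begin{Theorem}\label{t:main}
For every upper semicomputable $\rho\in(0,1)$ there is an AS whose threshold, in the model of Section \ref{s:model}, satisfies
\[
\rho=\frac{\alpha_1\tau+\alpha_2}{\alpha_3\tau+\alpha_4},\qquad \alpha_i\in\mathbb Q,\quad\alpha_1\alpha_4\ne\alpha_2\alpha_3 .
\]
It has a bad trajectory for $\bla=\tau\one$. For some $\delta>0$, it has no bad equilibrium and no bad limit cycle with $\min(\bla)\ge\tau-\delta$.
\end{Theorem}
\begin{IEEEproof}
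Take the machine of Theorem \ref{t:mach}, its circuit from Theorem \ref{t:exact}, and the AS of Theorem \ref{t:sim}. Choose $\eps$ so small that the perturbations are within $\kappa$.

By Theorem \ref{t:sim}(c), $u(\bmu)$ and $\Delta(\bmu)$ are affine with rational coefficients. The first is nonincreasing and the second is nondecreasing. Along $\theta\one$, the function $\Delta-\rho u$ is $O(\eps^3)$ at $\theta=m$ and has slope at least $1/m$. It therefore vanishes at a point $\theta^*=m(1+O(\eps^3))$, which is interior to $I$.

For $\bmu=\theta^*\one$, parts (b) of the three theorems give a tame computation, a strongly safe run, and a bad trajectory. Conversely, suppose that a bad trajectory has $\min(\bmu)>\theta^*$. It gives a safe run, and hence a bounded computation. By monotonicity $\Delta/u>\rho$, which contradicts Theorem \ref{t:mach}(a). So $\tau=2\theta^*-1$. The ratio $\Delta(\theta\one)/u(\theta\one)$ is strictly increasing on $I$, and it provides the M\"obius map.

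Finally, let $\delta=2(\theta^*-\min I)$. A bad trajectory with $\min(\bla)\ge\tau-\delta$ yields a computation. By Theorem \ref{t:mach}(c) its messages take infinitely many values, so it is not periodic.
\end{IEEEproof}

\begin{Corollary}
There are ASs with irrational algebraic thresholds, with transcendental thresholds, and with thresholds that no algorithm can approximate to arbitrary prescribed accuracy.
\end{Corollary}
\begin{IEEEproof}
Take $\rho=1/\sqrt2$, $\rho=1/\pi$, and $\rho=1-\sum_{i\in\mathcal H}4^{-i}$, where $\mathcal H\subset\{1,2,\dots\}$ is the halting set. Rational M\"obius maps preserve each of the three properties.
\end{IEEEproof}

\section{Additional properties}\label{s:add}

\subsection{Deactivation is undecidable}

A designer may not need the value of $\tau$, but only the answer to the following question.

\begin{Problem}\label{p:deact}
Given an AS and a rational saturation level $L_{ch}\in(0,1)$, decide whether the AS is \emph{deactivated}, i.e., has no bad trajectory with $\bla\in[-L_{ch},L_{ch}]^a$.
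\end{Problem}

\begin{Theorem}
For real-valued messages, Problem \ref{p:deact} is undecidable.
\end{Theorem}
\begin{IEEEproof}
Given a program, let $r_n=1/4$ if it halts within $n$ steps, and $r_n=1/2$ otherwise. Build the machine of Theorem \ref{t:mach} for this sequence. Then apply Theorems \ref{t:exact} and \ref{t:sim} with $\rho=1/2$. With rational $\gamma$ and $\kappa$, all constructions and constants are effective. The root $\theta^*$ of $\Delta-u/2$ is rational, and we set $L_{ch}=1-2\theta^*$.

If the program never halts, there is a bad trajectory for $\bla=-L_{ch}\one$. If it halts, a bad trajectory with $\min(\bmu)\ge\theta^*$ would give a bounded computation with $\Delta/u\ge1/2>\lim r_n$, which is impossible. So the AS is deactivated iff the program halts.
\end{IEEEproof}

\subsection{Quantized decoders}

In the quantized version of Problem \ref{p:deact}, the input also contains an integer $Q$ in unary. The level $L_{ch}$, the LLRs and the messages $x$ are multiples of $1/Q$.

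For elementary ASs this version is easy, because the update is monotone. The trajectory from $\mathbf x=-\one$ with $\bla=-L_{ch}\one$ lies below all others and is nondecreasing. It settles the question within $6aQ$ iterations.

\begin{Theorem}
For general ASs, the quantized problem is PSPACE-complete. Moreover, for some $c>0$ there are arbitrarily large deactivated instances, with $Q\le a$, in which some trajectory needs at least $2^{a^c}$ iterations to converge.
\end{Theorem}
\begin{IEEEproof}
Polynomial space suffices to try all LLRs and initial messages, and to simulate $(2Q+1)^{3a}$ iterations for each.

For hardness, take a polynomial-space Turing machine and an input. Append to its configuration a binary counter whose period exceeds the running time. Define a Boolean map that advances both, leaving final configurations fixed. At an overflow the map raises a \emph{stop} bit if the configuration is accepting, and restores the initial configuration. Every orbit raises the stop bit iff the input is accepted.

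Implement this map with restored bits, as in Theorem \ref{t:exact}. Let the guard test that the stored bits are nearly Boolean and that the stop bit is false. The circuit has polynomial size and integer biases, and it tolerates an inverse polynomial $\kappa$.

In Section \ref{s:circ} all heights can then be taken equal to $\eta$. The numbers $P$ and $1/\eta$, the number of wires and the lengths of the combs are polynomial. Each constant in that Section arises from these by a fixed number of sums and products. So we can take a polynomial integer $1/\eps$, and the AS has polynomial size.

Put $Q=1/m$ and $L_{ch}=1-2m$. If every orbit raises the stop bit, there is no safe run, and the AS is deactivated by Theorem \ref{t:sim}(a). Otherwise Theorem \ref{t:sim}(b) with $\theta=m$ gives a bad trajectory. It is quantized: for $\bmu=m\one$ all $\eta h_w$ and $\eta(b_j+o_w)$ are multiples of $m$, so a run started from restored bits keeps all messages on the grid.

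For the last claim, use an $n$-bit counter that raises the stop bit at overflow. The AS is deactivated, and $Q\le a=n^{O(1)}$. The induction in the proof of Theorem \ref{t:sim}(b) keeps the oscillator running as long as the guard is saturated. Starting the counter at zero, this lasts for at least $2^{n-1}$ iterations when $n$ is large.
\end{IEEEproof}

\section{Conclusions}\label{s:concl}

The threshold theory of \cite{TBF} does not extend to all ASs. One CN of degree four is enough for equilibria to miss a bad trajectory. For real-valued messages, thresholds can always be approached from above by an algorithm, and up to rational M\"obius maps every number with this property occurs.

Our hard instances are very large, have CNs of high degree, and use saturation levels close to $1$. We do not know whether small ASs can have irrational thresholds. We also leave open the complexity of deactivation for a fixed saturation level, for a fixed number of quantization levels, and for sequential schedules.

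\end{document}
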